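# Accelerated dual optimization for log smooth objectives without bounds on the dual optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihoods of linear Poisson regression and of Hawkes processes are finite sums whose gradients are not Lipschitz. Bompaire, Gaïffas and Bacry proved that Stochastic Dual Coordinate Ascent (SDCA) converges linearly on such problems under a condition called log smoothness. Their theorem needs an upper bound on every optimal dual variable, and its rate deteriorates almost quadratically with the slack in these bounds. We remove the bounds from both the algorithm and the rate, and we accelerate the rate. Let $\kappa_i$ be the condition number of sample $i$ at the unknown optimum, and let $S=n+\sum_i\sqrt{\kappa_i}$. Our method reaches accuracy $\varepsilon$ in $O(S\log(1/\varepsilon))$ vector operations, after a first phase whose expected cost $\tilde O(S)$ does not depend on $\varepsilon$. It also has a linear rate for the primal objective. For ridge-penalized Poisson and Hawkes models with bounded data and an intercept, $S=O(n+\sqrt{n/\lambda})$, the familiar accelerated complexity of ridge regression.

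## 1 Introduction

Stochastic solvers for strongly convex finite sums, such as SDCA [2], owe their linear rates to a Lipschitz bound on the gradient of each loss. Logarithmic losses have no such bound. To cover them, Bompaire, Gaïffas and Bacry [1] studied the problem

$$
\min_{w\in\Pi(X)}P(w),\qquad P(w)=\psi^\top w+\frac1n\sum_{i=1}^n f_i(x_i^\top w)+\lambda g(w). \tag{1}
$$

Here $\lambda>0$, the function $g:\mathbb R^d\to\mathbb R$ is 1-strongly convex, and the matrix $X$ has rows $x_i^\top$. The set $\Pi(X)=\{w: x_i^\top w>0\text{ for all }i\}$ is assumed non-empty. Each $f_i:(0,\infty)\to\mathbb R$ tends to $+\infty$ at $0$ and is $L_i$-log smooth in the following sense.

**Definition 1** ([1]). A differentiable, strictly monotone, convex function $f$ is *$L$-log smooth* if $|f'(s)-f'(t)|\le L^{-1}f'(s)f'(t)|s-t|$ on its domain.

These are our only assumptions. The main example is $f_i(s)=-y_i\log s$, with $L_i=y_i$. The dual objective is

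$$
D(\alpha)=-\frac1n\sum_{i=1}^n f_i^*(-\alpha_i)-\lambda g^*(v(\alpha)),\qquad v(\alpha)=\frac{X^\top\alpha}{\lambda n}-\frac\psi\lambda,
$$

and we write $w(\alpha)=\nabla g^*(v(\alpha))$. Problem (1) has a unique minimizer $w^*$. Its optimality condition reads $w^*=w(\alpha^*)$, where $\alpha_i^*=-f_i'(x_i^\top w^*)$, and $\alpha^*$ maximizes $D$. Put

$$
\kappa_i=\frac{\|x_i\|^2{\alpha_i^*}^2}{\lambda nL_i},\qquad S=n+\sum_{i=1}^n\sqrt{\kappa_i}.
$$

For logarithmic losses, $\kappa_i=\|x_i\|^2f_i''(x_i^\top w^*)/(\lambda n)$.

The main theorem of [1] assumes that bounds $\beta_i\ge\alpha_i^*$ are known. With $R_i=\beta_i/\alpha_i^*$, let

$$
\sigma_i^{-1}=1+\kappa_i\varphi(R_i),\qquad \varphi(R)=\frac{(R-1)^2}{2(1/R+\log R-1)}\ge1 .
$$

The theorem states that the expected dual error contracts by a factor $1-\min_i\sigma_i/n$ per step. With importance sampling the factor becomes $1-1/\sum_i\sigma_i^{-1}$ [1, Theorems 1 and 2]. The function $\varphi(R)$ has order $R^2/\log(2R)$, and the computable bounds $\beta_i$ grow linearly with $n$. The authors point out that these bounds are pessimistic [1, Section 5.5] and that they give no primal rate [1, Remark 1].

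**Related works.** On the box $\alpha_i\le\beta_i$ the dual is strongly concave. Accelerated coordinate and primal-dual methods therefore apply [3, 4, 5], and with square-root importance sampling [6, 7, 8] they need $O((n+\sum_iR_i\sqrt{\kappa_i})\log(1/\varepsilon))$ steps. We take this as the baseline to improve. A single common bound could be guessed by doubling, but this charges every sample for the largest dual variable. Section 4 shows that the loss can be a factor of order $n$.

Methods designed for Poisson likelihoods include mirror prox [9], Bregman gradient schemes [10, 11] and stochastic dual averaging [12]. Their rates are sublinear or require relative strong convexity. Linear rates under metric subregularity [13] involve a constant that is not explicit. Recent near-optimal bounds for $(L_0,L_1)$-smooth finite sums [14] allow curvature that is linear in the gradient, whereas here it is quadratic. Interior point methods solve linear systems, so their cost is superlinear in $d$.

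**Our contribution.** We obtain the accelerated rate that the baseline would have if $\alpha^*$ were known in advance (Theorem 1). The new ingredient is a procedure that finds all $n$ numbers $\alpha_i^*$ within a factor 2 in $\tilde O(S)$ vector operations. It runs an accelerated method with bounds that may be wrong, and doubles a bound with probability proportional to the amount clipped. The expected effect of the doubling cancels the error due to clipping exactly.

Several tools are borrowed. The basic step combines the accelerated scheme of [3, 4] with the Bregman dual update of Lan and Zhou [5]. Multiplicative increases on violated constraints go back to Littlestone [15] and Clarkson [16], and our step size is found by an implicit search in the manner of Monteiro and Svaiter [17]. Sampling dual coordinates by their residuals was proposed in [18], at the price of a pass over the data per step. We avoid these passes with Indyk's Cauchy sketch [19]. Sampling from sketches appears in [20, 21]. The use of exact rejection sampling and a coupling to handle adaptive queries appears in [22, Lemmas A.3 and A.4] and [23, Lemma 6.1].

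**Outline.** Section 2 gives a test that certifies tight dual bounds. Section 3 presents the algorithm and the main theorem. Section 4 treats Poisson regression and Hawkes processes. The proofs are collected in Section 6.

## 2 Log smoothness and tight dual bounds

We use the notation

$$
a_i=-f_i',\qquad s_i^*=x_i^\top w^*,\qquad c_i=\frac{\|x_i\|}{\sqrt{\lambda nL_i}},\qquad L_{\min}=\min_iL_i,
$$

so that $\alpha_i^*=a_i(s_i^*)$ and $\sqrt{\kappa_i}=c_i\alpha_i^*$. The function $a_i$ is positive, continuous and non-increasing, and it tends to $+\infty$ at $0$. Its infimum $\underline a_i\ge0$ is the left endpoint of the dual domain. Definition 1, and its limit as $t\to0$, give

$$
\Big|\frac1{a_i(s)}-\frac1{a_i(t)}\Big|\le\frac{|s-t|}{L_i},\qquad s\,a_i(s)\ge L_i. \tag{2}
$$

For $\alpha\in\mathbb R^n$ with $w(\alpha)\in\Pi(X)$, let

$$
\zeta_i(\alpha)=a_i(x_i^\top w(\alpha)),\qquad \nu(\alpha)=\frac{\|X^\top(\alpha-\zeta(\alpha))\|}{\sqrt{\lambda n}}.
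$$

**Definition 2.** A vector $\alpha$ is *certified* if $w(\alpha)\in\Pi(X)$ and $3\nu(\alpha)\sum_i(1+c_i\zeta_i(\alpha))\le\sqrt{L_{\min}}$.

One pass over the data decides whether a vector is certified.

**Proposition 1.** *If $\alpha$ is certified, then $\alpha_i^*\le\frac32\zeta_i(\alpha)\le2\alpha_i^*$ for every $i$.*

Conversely, the test succeeds near the optimum. Let $\eta(\alpha)=\|X^\top(\alpha-\alpha^*)\|/\sqrt{\lambda n}$.

**Proposition 2.** *If $2S\eta(\alpha)\le\sqrt{L_{\min}}$, then $w(\alpha)\in\Pi(X)$ and $P(w(\alpha))-P(w^*)\le2S^2\eta(\alpha)^2/n$. If $12S^3\eta(\alpha)\le\sqrt{L_{\min}}$, then $\alpha$ is certified.*

## 3 The accelerated algorithm

We work in exact real arithmetic. A *vector operation* is any of the following: $O(d)$ arithmetic operations, an evaluation of $\nabla g^*$, an evaluation or inversion of one $a_i$, or the draw of a scalar random variable. For logarithmic losses, $a_i(s)=y_i/s$ and $\underline a_i=0$.

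The algorithm keeps a dual vector $\alpha$, scalars $s_i>0$ and tentative bounds $\beta_i$. We always write

$$
z_i=a_i(s_i),\qquad b_i=c_i\beta_i,
$$

and we let $\hat s_i$ be a solution of $a_i(\hat s_i)=\beta_i$, recomputed when $\beta_i$ changes. We maintain $s_i\ge\hat s_i$, so that $z_i\le\beta_i$. For $\tau\in[0,1]$, set

$$
\bar\alpha=(1-\tau)\alpha+\tau z,\qquad u_i=u_i(\tau)=x_i^\top w(\bar\alpha).
$$

> **Algorithm 1: one clipped step.** Requires $\tau\in(0,1)$ and rates $r_i\ge1+b_i$ with $\tau\sum_ir_i\le1$.
>
> 1. Select index $i$ with probability $\tau r_i$, and no index with the remaining probability.
> 2. If no index is selected, set $\alpha\leftarrow\bar\alpha$.
> 3. If $i$ is selected, compute
> $$\tilde s_i=s_i+\frac{u_i-s_i}{r_i},\qquad s_i'=\max(\tilde s_i,\hat s_i),\qquad o_i=s_i'-\tilde s_i,\qquad z_i'=a_i(s_i'),$$
> and set $\alpha\leftarrow\bar\alpha+r_i^{-1}(z_i'-z_i)e_i$ and $s_i\leftarrow s_i'$.

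Once the index is selected, a step costs $O(1)$ vector operations. It suffices to maintain $v(\alpha)$ and $v(z)$, and to store $\alpha-z$ as a scalar times a vector. This difference is only rescaled and changed in one coordinate.

### 3.1 Learning the bounds

Let $\alpha_i^0=\underline a_i+1/c_i$, let $s_i^0$ solve $a_i(s_i^0)=\alpha_i^0$, and define the computable scales

$$
M=\max_i\max\Big\{L_i,\ \frac{|x_i^\top w(\alpha^0)|+s_i^0}{c_i}\Big\},\qquad \chi=\frac M{L_{\min}}\ge1 .
$$

They enter the complexity only through $\log\chi$.

> **Algorithm 2: learning the bounds with an integer budget $T\ge n$.**
>
> Set $J=\lceil\log_2(\chi(4T)^9)\rceil$, $\alpha=\beta=\alpha^0$, $s=\hat s=s^0$ and $A=1/M$.
>
> For each epoch $j=1,\dots,J$, set $\bar A=2^{j+1}/M$ and repeat the following while $A<\bar A/2$.
>
> 1. If $T$ steps have been made in total, or if $\sum_ib_i>T$, report failure.
> 2. With
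> $$\theta_i=s_i-\hat s_i+\frac{c_i}{\bar A},\qquad\rho_i=\frac{|u_i(\tau)-s_i|}{\theta_i},\qquad Z(\tau)=\sum_i(4b_i+\rho_i),$$
> choose $\tau$, possibly at random, such that $\frac1{64}\le\tau Z(\tau)\le\frac12$.
> 3. Let $r_i=4b_i$ if $\rho_i\le2b_i$, and $r_i=\rho_i$ otherwise. Run Algorithm 1.
> 4. Set $A\leftarrow A/(1-\tau)$. If an index $i$ was selected, double $\beta_i$ with probability $Ao_i/c_i$.
>
> Return $z$ if it is certified. Otherwise report failure.

The width $\theta_i$ is the distance from $s_i$ to its clipping point, plus a tolerance. A sample whose residual is large compared with its width is selected more often. Such a visit either doubles the width or, with probability at least $1/4$, doubles the bound. This is why these visits are few.

**Proposition 3.** *Algorithm 2 is well defined. If $T\ge10^4SJ^2$, it returns a certified vector with probability at least $7/8$.*

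### 3.2 Importance sampling

Computing every $\rho_i$ would take a pass over the data at each step. However, $\rho_i$ is the absolute value of an affine function of $w(\bar\alpha)$, and within an epoch a step changes at most one of these functions. Linear sketches then make the sampling cheap.

**Proposition 4.** *Algorithm 2 has an implementation that always uses $O(TJ^6)$ vector operations and returns only certified vectors. If $T\ge10^4SJ^2$, it succeeds with probability at least $3/4$.*

### 3.3 Convergence rate

> **Algorithm 3: the complete method.**
>
> *First phase.* Run the implementation of Proposition 4 with $T=n,2n,4n,\dots$, with fresh randomness each time, until it returns a vector $z^\circ$.
>
> *Second phase.* Set $s_i=x_i^\top w(z^\circ)$, $\alpha^{(0)}=\zeta(z^\circ)$ and $\beta=\frac32\alpha^{(0)}$. Repeat Algorithm 1 with these fixed bounds, $r_i=1+b_i$ and $\tau=1/\sum_ir_i$. Let $\alpha^{(t)}$ be the dual vector after $t$ steps.

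**Theorem 1.** *The first phase of Algorithm 3 ends almost surely and uses $O(S\log^8(2S\chi))$ vector operations in expectation. Each step of the second phase uses $O(1)$ vector operations, and*

$$
\mathbb E\big[D(\alpha^*)-D(\alpha^{(t)})\big]\le\frac{L_{\min}}n\Big(1-\frac1{2S}\Big)^t. \tag{3}
$$

*Moreover, let $\delta\in(0,1)$ and $t\ge2S\log(32S^4/\delta)$. With probability at least $1-\delta$, the point $w^{(t)}=w(\alpha^{(t)})$ lies in $\Pi(X)$ and*

$$
P(w^{(t)})-P(w^*)\le\frac{16S^4L_{\min}}{n\delta}\Big(1-\frac1{2S}\Big)^t. \tag{4}
$$

All implicit constants are absolute. The algorithm is given neither $S$, nor bounds on $\alpha^*$, nor a feasible primal point. Since $2S\le3n+\sum_i\kappa_i\le3\sum_i\sigma_i^{-1}$, the rate in (3) is never worse than those of [1] by more than a constant factor, even if [1] is given exact bounds. The next section shows that it is polynomially better in the motivating applications.

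## 4 Applications to Poisson regression and Hawkes processes

Both models have the form (1) with $f_i(s)=-y_i\log s$ and $y_i\ge1$ [1, Section 4]. In Poisson regression, samples with a zero label contribute only to $\psi$. For a Hawkes process there is one such problem per node, with $y_i=1$, and the first coordinate of every $x_i$ equals 1.

For these models $S$ can be bounded from the data alone. Let $\bar y=\frac1n\sum_iy_i$ and

$$
\gamma=\max_{\|e\|=1}\min_i\frac{x_i^\top e}{\|x_i\|}.
$$

This number is positive because $\Pi(X)$ is non-empty. If the model has an intercept, that is, a feature equal to 1, then $\gamma\ge1/\max_i\|x_i\|$.

**Proposition 5.** *For these losses and $g(w)=\frac12\|w\|^2$,*

$$
S\le n+\frac1\gamma\Big(\|\psi\|\sqrt{\frac n\lambda}+\sqrt{n\bar y}\Big),\qquad \chi\le(n+1)y_{\max}+\|\psi\|\sqrt{\frac{ny_{\max}}\lambda}.
$$

Consider Poisson regression with non-negative features and an intercept, where $\|x_i\|$, $y_i$ and $\|\psi\|$ are $O(1)$ and $\lambda\le1$. The bounds supplied in [1] are

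$$
\beta_i=\frac{n\psi^\top x_i+\sqrt{(n\psi^\top x_i)^2+4\lambda ny_i\|x_i\|^2}}{2\|x_i\|^2}=\Theta(n).
$$

Hence $\kappa_iR_i^2=\Theta(n/\lambda)$, which gives the following comparison.

| Method | General bound | Poisson regression | Case $\lambda=1/n$ |
|---|---|---|---|
| SDCA with importance sampling [1] | $n+\sum_i\kappa_i\varphi(R_i)$ | $n^2/\lambda$ | $n^3$ |
| Acceleration on the box [6, 7, 8] | $n+\sum_iR_i\sqrt{\kappa_i}$ | $n^{3/2}/\sqrt\lambda$ | $n^2$ |
| Theorem 1 | $n+\sum_i\sqrt{\kappa_i}$ | $n+\sqrt{n/\lambda}$ | $n$ |

*Table 1. Guaranteed numbers of vector operations, up to logarithmic factors. The first two rows use the bounds $\beta_i$ above.*

The scaling $\lambda\asymp1/n$ is the one used in the experiments of [1]. In this regime our method runs in time $\tilde O(nd)$.

Sharper bounds $\beta_i$ would not close the gap with [1], because a single dual variable can be of order $n$.

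**Proposition 6.** *Let $n=2k+1$, $\lambda=1/n$, $g=\frac12\|\cdot\|^2$ and $\psi=\frac1n\sum_ix_i$. Take one sample with $x=(1,0)$ and $y=1$, then $k\ge1$ samples with $x=(1,1)$ and $y=1$, and $k$ samples with $x=(1,2)$ and $y=4$. Then $S=O(n)$, while the first sample has $\alpha_1^*=\sqrt{\kappa_1}\ge k/5$.*

On this instance, the complexity bounds given by Theorems 1 and 2 of [1] are $\Omega(n^3)$ and $\Omega(n^2)$ for every valid choice of $\beta$. The accelerated bound with one common value of $\beta_i$ is $\Omega(n^2)$.

## 5 Conclusion

Under log smoothness alone, the accelerated rate determined by the curvature at the optimum can be reached without prior knowledge of that optimum. The price is an additive term that is nearly linear in $S$ and independent of the accuracy. The result is theoretical. We have not optimized the logarithmic factors, the first phase stores $\tilde O(nd)$ numbers and does not exploit sparsity, and we claim no matching lower bound.

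## 6 Proofs

### 6.1 Preliminaries for the proofs

The triangle inequality and the 1-Lipschitz continuity of $\nabla g^*$ give

$$
\frac{\|X^\top\alpha\|}{\sqrt{\lambda n}}\le\sum_ic_i\sqrt{L_i}\,|\alpha_i|,\qquad
|x_i^\top(w(\alpha)-w(\alpha'))|\le c_i\sqrt{L_i}\,\frac{\|X^\top(\alpha-\alpha')\|}{\sqrt{\lambda n}}. \tag{5}
$$

Define

$$
\begin{aligned}
B_i(s,t)&=f_i(s)-f_i(t)+a_i(t)(s-t),& H_i(s)&=B_i(s,s_i^*),\\
G_i(a)&=f_i^*(-a)+f_i(s_i^*)+as_i^*,& Q(\alpha)&=\lambda n\big[g^*(v(\alpha))+g(w^*)-v(\alpha)^\top w^*\big].
\end{aligned}
$$

All four are non-negative, by convexity or by the Fenchel–Young inequality. The functions $G_i$ and $Q$ are convex and vanish at $\alpha_i^*$ and $\alpha^*$ respectively. Also $G_i(a_i(t))=B_i(s_i^*,t)$. Expanding the definitions gives

$$
n(P(w^*)-D(\alpha))=Q(\alpha)+\sum_iG_i(\alpha_i), \tag{6}
$$

$$
H_i(s)+G_i(a_i(t))-B_i(s,t)=(\alpha_i^*-a_i(t))(s-s_i^*). \tag{7}
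$$

In particular $D(\alpha^*)=P(w^*)$. Finally, $\partial_iQ(\alpha)=x_i^\top w(\alpha)-s_i^*$, and

$$
Q(\alpha+h)\le Q(\alpha)+\nabla Q(\alpha)^\top h+\frac{\|X^\top h\|^2}{2\lambda n}. \tag{8}
$$

**Lemma 1.** *If $a_i(s)\le\beta$ and $a_i(t)\le\beta$, then $B_i(s,t)\ge L_i(a_i(s)-a_i(t))^2/(2\beta^2)$.*

*Proof.* Between $s$ and $t$, the function $a_i$ is Lipschitz with constant $\ell=\beta^2/L_i$. Put $\Delta=|a_i(s)-a_i(t)|$, so that $|s-t|\ge\Delta/\ell$. The quantity $B_i(s,t)$ is the integral of $|a_i(p)-a_i(t)|$ over $p$ between $s$ and $t$. The integrand is at least $(\Delta-\ell|p-s|)_+$, whose integral is $\Delta^2/(2\ell)$. ∎

### 6.2 Proofs of Propositions 1 and 2

We omit the argument $\alpha$ from $w$, $\zeta$, $\nu$ and $\eta$.

*Proposition 1.* Let

$$
\xi=\sqrt{\lambda n}\,\|w-w^*\|,\qquad\Gamma=\sum_i(\alpha_i^*-\zeta_i)(x_i^\top w-s_i^*).
$$

Every term of $\Gamma$ is non-negative, since $a_i$ is non-increasing. Strong convexity of $g$ gives $(w-w^*)^\top X^\top(\alpha-\alpha^*)\ge\xi^2$. Therefore

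$$
\xi^2+\Gamma\le(w-w^*)^\top X^\top(\alpha-\zeta)\le\nu\xi,
$$

which implies

$$
\xi\le\nu,\qquad\Gamma\le\nu^2/4. \tag{9}
$$

By (2) and Definition 2,

$$
\Big|\frac{\zeta_i}{\alpha_i^*}-1\Big|\le\frac{\zeta_i\|x_i\|\,\|w-w^*\|}{L_i}=\frac{c_i\zeta_i\xi}{\sqrt{L_i}}\le\frac13 .
$$

This is the claim. ∎

*Proposition 2.* By (5),

$$
\frac{\alpha_i^*|x_i^\top w-s_i^*|}{L_i}\le\eta\sqrt{\kappa_i/L_i}\le\frac12 .
$$

Since $s_i^*\ge L_i/\alpha_i^*$, we get $x_i^\top w\ge s_i^*/2>0$. Then (2) gives $|\alpha_i^*/\zeta_i-1|\le\eta\sqrt{\kappa_i/L_i}\le1/2$. Hence $\zeta_i\le2\alpha_i^*$ and $c_i\sqrt{L_i}\,|\zeta_i-\alpha_i^*|\le2\kappa_i\eta$. Using (5) again,

$$
\nu\le\Big(1+2\sum_i\kappa_i\Big)\eta\le2S^2\eta .
$$

Because $v(\alpha)\in\partial g(w)$, the vector $X^\top(\alpha-\zeta)$ is a subgradient of $nP$ at $w$. Also $\sqrt{\lambda n}\,\|w-w^*\|\le\eta$. Thus $n(P(w)-P(w^*))\le\nu\eta\le2S^2\eta^2$. Finally, $3\nu\sum_i(1+c_i\zeta_i)\le12S^3\eta$, which proves the last claim. ∎

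### 6.3 An inequality for one clipped step

Let $V=Q(\alpha)+\sum_iH_i(s_i)$. A superscript $+$ denotes a value after the step. For every $i$, let $s_i'$, $z_i'$ and $o_i$ be the values that would be computed if $i$ were selected. The next lemma does not assume that $\beta_i\ge\alpha_i^*$.

**Lemma 2.** *Conditionally on the state, on $\tau$ and on the rates, Algorithm 1 satisfies*

$$
\mathbb EV^+\le(1-\tau)V-\tau\sum_iG_i(z_i')+\tau\sum_ir_io_i(\alpha_i^*-\beta_i).
$$

*Proof.* Evaluate the tangent inequality of $Q$ at $\bar\alpha$ at the points $\alpha$ and $\alpha^*$, and average with weights $1-\tau$ and $\tau$. This gives

$$
Q(\bar\alpha)\le(1-\tau)Q(\alpha)+\tau\sum_i(u_i-s_i^*)(z_i-\alpha_i^*).
$$

By (8),

$$
\mathbb EQ(\alpha^+)\le Q(\bar\alpha)+\tau\sum_i\Big[(u_i-s_i^*)(z_i'-z_i)+\frac{L_ic_i^2(z_i'-z_i)^2}{2r_i}\Big].
$$

Put $\omega_i=B_i(s_i,s_i')$. Since $z_i,z_i'\le\beta_i$, Lemma 1 bounds the last fraction by $b_i^2\omega_i/r_i\le(r_i-1)\omega_i$. Hence

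$$
\mathbb EQ(\alpha^+)\le(1-\tau)Q(\alpha)+\tau\sum_i\big[(u_i-s_i^*)(z_i'-\alpha_i^*)+(r_i-1)\omega_i\big]. \tag{10}
$$

Next, $H_i(s_i')-H_i(s_i)=(\alpha_i^*-z_i')(s_i'-s_i)-\omega_i$ and $r_i(s_i'-s_i)=u_i-s_i+r_io_i$. Therefore

$$
\mathbb EH_i(s_i^+)=H_i(s_i)+\tau\big[(\alpha_i^*-z_i')(u_i-s_i+r_io_i)-r_i\omega_i\big]. \tag{11}
$$

The brackets in (10) and (11) add up to

$$
-(\alpha_i^*-z_i')(s_i-s_i^*)-\omega_i+r_io_i(\alpha_i^*-z_i').
$$

By (7), the first two terms sum to $-H_i(s_i)-G_i(z_i')$. In the third, $z_i'=\beta_i$ whenever $o_i>0$. Summing over $i$ proves the lemma. ∎

### 6.4 Proof of Proposition 3

We use repeatedly that $J\ge18+9\log_2T$.

**The algorithm is well defined.** Initially $1\le b_i\le1+\sqrt{\kappa_i}$, and $b_i$ never decreases. The function $\tau Z(\tau)$ is continuous, vanishes at $0$ and is at least $4$ at $1$. So an admissible $\tau$ exists, and every admissible $\tau$ is at most $1/8$. The rates satisfy

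$$
r_i\ge2b_i\ge1+b_i,\qquad r_i\ge\rho_i,\qquad\tau\sum_ir_i\le\tfrac12 .
$$

From $r_i\ge\rho_i$ we get $\tilde s_i\ge s_i-\theta_i$, that is, $o_i\le c_i/\bar A$. Within an epoch, $\bar A/4\le A^+\le\bar A$. Hence the doubling probability is at most 1. Doubling $\beta_i$ decreases $\hat s_i$, so it preserves $s_i\ge\hat s_i$. Since $\tau\le-\log(1-\tau)$, the step sizes of a run satisfy

$$
\sum_t\tau_t\le\log(2^{J+1})\le J. \tag{12}
$$

We also need two crude estimates, valid for every budget.

**Lemma 3.** *Throughout Algorithm 2, $1\le\bar A\theta_i/c_i\le2^{2J}$. Whenever line 2 is reached, $\tau\mapsto\tau Z(\tau)$ is $2^{2J-4}$-Lipschitz on $[0,1]$.*

*Proof.* Write $\|\alpha\|_c=\sum_ic_i|\alpha_i|$. By (5),

$$
|x_i^\top(w(\alpha)-w(\alpha'))|\le c_iM\|\alpha-\alpha'\|_c .
$$

Whenever line 2 is reached, $\|z\|_c\le T$ and $\|\alpha^0\|_c\le T$. A step replaces $\alpha$ by a convex combination of $\alpha$ and $z$, plus a vector of norm at most $b_i/r_i\le1/2$. There are at most $T$ steps, so $\|\alpha\|_c\le2T$.

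It follows that $|u_i(\tau)|\le c_iM(1+3T)\le4c_iMT$, and that $u_i$ is $3c_iMT$-Lipschitz in $\tau$. Since $s_i'\le\max(s_i,u_i)$, induction gives $0<s_i\le4c_iMT$. With $\bar A\le2^{J+1}/M$ we obtain

$$
1\le\bar A\theta_i/c_i\le1+2^{J+3}T\le2^{2J}.
$$

Moreover, $\theta_i\ge c_iM2^{-J-1}$. So $\rho_i\le16\cdot2^JT$, and $\rho_i$ is $6\cdot2^JT$-Lipschitz in $\tau$. As $n\le T$, the Lipschitz constant of $\tau Z(\tau)$ is at most $4T+22\cdot2^JT^2\le2^{2J-4}$. ∎

From now on assume $T\ge10^4SJ^2$. Let $N\le T$ be the number of steps made, and freeze all variables after step $N$.

**The bounds stay small.** By line 1, we always have $b_i\le2T$. Thus

$$
\Phi=AV+\sum_i\Big(b_i+\sqrt{\kappa_i}\,\log_2\frac{2T}{b_i}\Big)\ \ge\ AV+\sum_ib_i\ \ge\ 0 .
$$

Since $A^+(1-\tau)=A$, Lemma 2 shows that a step increases $AV$ in expectation by at most

$$
A^+\tau\sum_ir_io_i(\alpha_i^*-\beta_i).
$$

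Doubling $\beta_i$ leaves $V$ unchanged, and it changes the sum in $\Phi$ by $b_i-\sqrt{\kappa_i}=c_i(\beta_i-\alpha_i^*)$. It occurs with probability $\tau r_iA^+o_i/c_i$. The expected change of that sum is therefore exactly the negative of the last display. Hence $\Phi$ is a non-negative supermartingale.

At the start, convexity of $Q$ and (7) with $s=t=s_i^0$ give

$$
V\le\sum_i\big(x_i^\top w(\alpha^0)-s_i^0\big)(\alpha_i^0-\alpha_i^*)\le M\sum_i|c_i\alpha_i^0-\sqrt{\kappa_i}|\le MS .
$$

So $\Phi_0\le2S+S\log_2(2T)\le SJ$. The maximal inequality for non-negative supermartingales yields

$$
\mathbb P\big(\max_t\Phi_t>T\big)\le SJ/T. \tag{13}
$$

Since the $b_i$ never decrease, (12) also gives

$$
\mathbb E\sum_{t\le N}\tau_t\sum_ib_{i,t}\le J\,\mathbb E\Phi_N\le SJ^2, \tag{14}
$$

where $b_{i,t}$ is the value used at step $t$.

**The number of steps.** Call a step that selects $i$ *regular* if $\rho_i\le2b_i$. Otherwise call it *upward* if $u_i>s_i$ and *downward* if $u_i<s_i$. Let $N_{\rm reg}$, $N_\uparrow$ and $N_\downarrow$ count these steps. By (14), $\mathbb EN_{\rm reg}\le4SJ^2$.

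In a downward step, $\tilde s_i=s_i-\theta_i$ and $o_i=c_i/\bar A$. The bound $\beta_i$ is then doubled with probability $A^+/\bar A\ge1/4$. Each bound is doubled at most $\log_2(2T)\le J$ times, so $\mathbb EN_\downarrow\le4nJ$.

To count upward steps, consider $\sum_i\log_2(\bar A\theta_i/c_i)$. By Lemma 3 each term lies in $[0,2J]$. The sum changes as follows.

- An upward step has $s_i'=s_i+\theta_i$, so it increases the sum by 1.
- A regular step has $s_i'\ge s_i-\theta_i/2$, so it decreases the sum by at most 1.
- A downward step decreases the sum by at most $2J$.
- Doubling a bound, or starting a new epoch, does not decrease the sum.

Consequently $N_\uparrow\le N_{\rm reg}+2JN_\downarrow+2Jn$, and

$$
\mathbb EN_\uparrow\le4SJ^2+8nJ^2+2nJ .
$$

At every step,

$$
\frac1{64}\le\tau Z(\tau)\le6\tau\sum_ib_i+\sum_{i:\,\rho_i>2b_i}\tau r_i .
$$

The last sum is the conditional probability that the step is upward or downward. Summing over the steps and taking expectations gives

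$$
\frac{\mathbb EN}{64}\le6SJ^2+\mathbb EN_\uparrow+\mathbb EN_\downarrow\le19SJ^2. \tag{15}
$$

**The final test.** By (13), (15) and Markov's inequality, the event $\{N<T,\ \max_t\Phi_t\le T\}$ has probability at least $1-1217SJ^2/T\ge7/8$. On this event line 1 never reports failure. At the end $A\ge2^J/M$, so $V\le TM2^{-J}$, and $\sum_ib_i\le T$.

Lemma 1 gives $\sqrt{L_i}\,|z_i-\alpha_i^*|\le\max(\beta_i,\alpha_i^*)\sqrt{2V}$. By (5) and $S\le T$, it follows that $\eta(z)\le2T\sqrt{2V}$. Hence

$$
(12S^3\eta(z))^2\le1152\,T^9M2^{-J}\le L_{\min},
$$

and $z$ is certified by Proposition 2. ∎

### 6.5 Proof of Proposition 4

For a given state and a given $\tau$, write $\pi_i=4b_i+\rho_i$ and $Z=\sum_i\pi_i$. We reduce lines 2 and 3 of Algorithm 2 to two primitives.

- **Clock** returns an exponential random variable with rate $Z$.
- **Pick**, called when $\tau Z\le1/2$, returns $i$ with probability $\tau\pi_i$ and nothing otherwise.

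**Reduction to the primitives.** To select an index, call Pick. If it returns $i$, compute $\rho_i$ and keep $i$ with probability $r_i/\pi_i\le1$.

To estimate $Z(\tau)$, let $\widehat Z$ be the inverse of the mean of $6J$ calls to Clock. The Chernoff exponent for exponential variables is $x-1-\log x$, which exceeds $1/6$ at $x=1/2$ and at $x=2$. So $\widehat Z\in[Z/2,2Z]$ except with probability at most $2e^{-J}$.

To find $\tau$, bisect $[0,1]$. Accept the midpoint if $\tau\widehat Z\in[1/32,1/4]$. Otherwise make it the left endpoint if $\tau\widehat Z<1/32$, and the right endpoint if $\tau\widehat Z>1/4$. Suppose all estimates are within a factor 2. Then an accepted $\tau$ is admissible. Also $\tau Z(\tau)$ stays below $1/16$ at the left endpoint and above $1/8$ at the right endpoint. By Lemma 3, the search ends within $2J$ trials. A whole run then makes at most $q=13TJ^2$ calls to the primitives.

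**The sketch.** Place the indices at the leaves of a binary tree of height $h=\lceil\log_2n\rceil\le J$. Identify a node with the set $I$ of its leaves, and let $h_I$ be its height. Put $\epsilon=1/(2h+2)$, and let $m$ be the least odd integer above $72J/\epsilon^2$. Then $m=O(J^3)$.

Draw an $m\times n$ array $C$ of independent standard Cauchy variables. Node $I$ stores $\sum_{i\in I}b_i$ and the vectors

$$
\sum_{i\in I}\frac{C_{li}}{\theta_i}\,(x_i,-s_i)\in\mathbb R^{d+1},\qquad l=1,\dots,m .
$$

Building the tree at the start of an epoch costs $O(nm)$ vector operations. Updating it after a step costs $O(mJ)$.

Take the inner products of these $m$ vectors with $(w(\bar\alpha),1)$, and let $Y_I$ be the median of their absolute values. For an internal node set

$$
W_I=4\sum_{i\in I}b_i+\frac{Y_I}{1-\epsilon/3},
$$

and for a leaf set $W_{\{i\}}=\pi_i$. Write $Z_I=\sum_{i\in I}\pi_i$. We say that $C$ is *accurate* for a call if $Z_I\le W_I\le(1+\epsilon)Z_I$ at every node.

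Fix a state and a value of $\tau$ independently of $C$. By stability of the Cauchy law, the $m$ inner products at $I$ are independent, and each is distributed as $\sum_{i\in I}\rho_i$ times a standard Cauchy variable. The absolute value of such a variable has distribution function $\frac2\pi\arctan$, with median 1 and density at least $1/4$ on $[0,7/6]$. By Hoeffding's inequality, $Y_I$ lies within a factor $1\pm\epsilon/3$ of $\sum_{i\in I}\rho_i$ except with probability $2e^{-m\epsilon^2/72}$. Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, we conclude that

$$
\mathbb P(C\text{ is not accurate for this call})\le2ne^{-J}. \tag{16}
$$

**Exact sampling from an accurate sketch.** Let $U_I=(1+\epsilon)^{h_I}W_I$, and let $U$ be the value at the root. If $C$ is accurate, the values at the children of $I$ sum to at most $(1+\epsilon)^{h_I}Z_I\le U_I$. Moreover $Z\le U\le(1+\epsilon)^{h+1}Z\le2Z$.

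A *descent* starts at the root. From node $I$ it moves to a child $I'$ with probability $U_{I'}/U_I$, and it stops with the remaining probability. The product of these ratios telescopes, so the descent reaches leaf $i$ with probability exactly $\pi_i/U$. It costs $O(mJ)$ vector operations.

To implement Pick, make one descent with probability $\tau U\le1$. To implement Clock, repeat descents until one reaches a leaf, and add an independent exponential variable of rate $U$ for each descent. The number of descents is geometric with parameter $Z/U$, so the sum is exponential with rate $Z$. Thus, when $C$ is accurate, both answers have exactly the prescribed law, which does not depend on $C$. Each call uses at most two descents in expectation.

The implementation reports failure if a search exceeds $2J$ trials, if more than $64q$ descents are needed, or if it meets invalid probabilities. Its cost is therefore always

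$$
O(Jnm+TmJ+qmJ)=O(TJ^6).
$$

The final test is computed exactly, so any returned vector is certified.

**Adaptive calls.** Define a *reference run* that uses exact primitives and replaces $\widehat Z$ by $Z$ whenever $\widehat Z\notin[Z/2,2Z]$. This is an instance of Algorithm 2. It makes at most $q$ calls, and by Proposition 3 it fails with probability at most $1/8$. The probability that it makes a replacement is at most $4JTe^{-J}$.

Condition on $C$, and ignore the limit on descents for the moment. Generate the implemented run and the reference run call by call, sharing all other random choices. As long as the runs agree and $C$ is accurate for the current call, the two answers have the same conditional law, and we take them equal.

The reference run has the same law for every $C$, so it is independent of $C$. By (16), the probability that $C$ is inaccurate for one of its calls is at most $2nqe^{-J}\le26T^2J^2e^{-J}$. Since $J\ge18$ and $T\le2^{J/9}/4$, this bound and the replacement bound are both below $1/32$.

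Before the first replacement or inaccurate call, the expected number of descents is at most $2q$. It exceeds $64q$ with probability at most $1/32$. Outside these three events the two runs coincide. The implementation therefore fails with probability at most $1/8+3/32<1/4$. ∎

### 6.6 Proof of Theorem 1

**First phase.** Let $\Lambda=\log(2S\chi)$. The condition $T\ge10^4SJ^2$ holds for all $T\ge T_0$, where $T_0$ is a large enough absolute constant times $S\Lambda^2$. By Proposition 4, the runs with budget below $T_0$ cost $O(T_0\Lambda^6)$ in total. Number the later runs $l=0,1,\dots$. Run $l$ is reached with probability at most $4^{-l}$ and costs $O(2^lT_0(\Lambda+l)^6)$. Summing gives an expected cost of $O(S\Lambda^8)$.

**Dual rate.** Condition on $z^\circ$. Proposition 1 gives $\alpha_i^*\le\beta_i\le2\alpha_i^*$, so $\tau\ge1/(2S)$ and the last sum in Lemma 2 is non-positive. The sampling distribution is fixed. An alias table, built in $O(n)$ operations, therefore gives each index in constant time.

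Following Fercoq and Richtárik [3], we write $\alpha_i$ as an average of past values of $z_i$. Let $[a]$ denote the unit mass at $a$, and start from $\mu_i=[z_i]$. At each step replace $\mu_i$ by $(1-\tau)\mu_i+\tau[z_i]$, and add $r_i^{-1}([z_i']-[z_i])$ if $i$ is selected. Since $r_i\ge1$ is fixed, induction shows that $\mu_i\ge r_i^{-1}[z_i]$ at all times. So $\mu_i$ is a probability measure, and its mean is $\alpha_i$. In particular $\alpha_i$ lies in the range of $a_i$, and $\alpha_i\le\beta_i$.

Let $\Psi=V+\sum_i\int G_i\,d\mu_i$. By Jensen's inequality and (6), $n(D(\alpha^*)-D(\alpha))\le\Psi$. Moreover

$$
\mathbb E\int G_i\,d\mu_i^+=(1-\tau)\int G_i\,d\mu_i+\tau G_i(z_i').
$$

Adding these identities to Lemma 2 gives $\mathbb E\Psi^+\le(1-\tau)\Psi$.

It remains to bound $\Psi_0$. Let $\zeta$, $\nu$ and $\Gamma$ be the quantities of Section 6.2 at $z^\circ$. By (7) with $s=t$, we have $\Psi_0=Q(\zeta)+\Gamma$. By (2), the $i$-th term of $\Gamma$ is at least $L_i(\zeta_i-\alpha_i^*)^2/(\zeta_i\alpha_i^*)$. Together with (9) and $\alpha_i^*\le\frac32\zeta_i$, this gives $\sqrt{L_i}\,|\zeta_i-\alpha_i^*|\le\zeta_i\nu$. Now apply (8) at $\alpha^*$, then (5) and Definition 2:

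$$
\Psi_0\le\frac12\Big(\nu\sum_ic_i\zeta_i\Big)^2+\frac{\nu^2}4\le\frac{L_{\min}}{18}+\frac{L_{\min}}{36}\le L_{\min}.
$$

This proves (3).

**Primal rate.** Let $\Delta=n(D(\alpha^*)-D(\alpha^{(t)}))$. By Markov's inequality and the condition on $t$, with probability at least $1-\delta$,

$$
\Delta\le\frac{L_{\min}}\delta\Big(1-\frac1{2S}\Big)^t\le\frac{L_{\min}}{32S^4}.
$$

Since $\alpha_i^{(t)}\le2\alpha_i^*$, Lemma 1 and (6) give $\sqrt{L_i}\,|\alpha_i^{(t)}-\alpha_i^*|\le\alpha_i^*\sqrt{8\Delta}$. By (5), $\eta(\alpha^{(t)})^2\le8S^2\Delta\le L_{\min}/(4S^2)$. Proposition 2 then shows that $w^{(t)}\in\Pi(X)$ and $P(w^{(t)})-P(w^*)\le16S^4\Delta/n$. This proves (4). ∎

### 6.7 Proof of Proposition 5

Let $p=\frac1nX^\top\alpha^*=\lambda w^*+\psi$. Since $\alpha_i^*x_i^\top w^*=y_i$, we have $p^\top w^*=\bar y$. Thus $\|p\|^2=\lambda\bar y+p^\top\psi$, which implies $\|p\|\le\|\psi\|+\sqrt{\lambda\bar y}$. Taking the inner product of $p$ with a unit vector that attains $\gamma$ gives $\gamma\sum_i\alpha_i^*\|x_i\|\le n\|p\|$. As $L_i=y_i\ge1$,

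$$
\sum_i\sqrt{\kappa_i}\le\frac{n\|p\|}{\gamma\sqrt{\lambda n}}\le\frac1\gamma\Big(\|\psi\|\sqrt{\frac n\lambda}+\sqrt{n\bar y}\Big).
$$

For the second bound, note that $\alpha_i^0=1/c_i$, $s_i^0/c_i=y_i$ and $w(0)=-\psi/\lambda$. By (5),

$$
\frac{|x_i^\top w(\alpha^0)|}{c_i}\le ny_{\max}+\|\psi\|\sqrt{\frac{ny_i}\lambda}.
$$

The claim follows because $\chi\le M$. ∎

### 6.8 Proof of Proposition 6

Proposition 5 gives $S=O(n)$. Write $w^*=(w_1,w_2)$, where $w_1>0$ by feasibility. The optimal dual variables of the two groups of size $k$ are $p=1/(w_1+w_2)$ and $p'=4/(w_1+2w_2)$. Thus $p'\ge2p$, which gives $p+p'\le\frac35(p+2p')$.

The optimality condition is $w^*=\sum_i(\alpha_i^*-1)x_i$. Its second coordinate reads $p+2p'=3+w_2/k$. This forces $w_2\le5/3$, since otherwise $p+2p'<5/w_2<3$. Its first coordinate then gives

$$
\alpha_1^*=1+w_1+k(2-p-p')\ge1+\frac k5-\frac35w_2\ge\frac k5 .
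$$

Finally $c_1=1$, so $\sqrt{\kappa_1}=\alpha_1^*$. ∎
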